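# A Short Proof of the Lyapunov Spectrum Guarantees for ADPTNet

Claude

*Autonomous unpublished manuscript*

## Abstract

ADPTNet is a non-linear recurrent network whose timescales are set by fixed eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. Stan and Rhodes derive this guarantee, with tolerance $8\beta\lambda_1$ for step size $\beta$, by expanding the recurrent Jacobian term by term. This work gives a short proof in which the Jacobian is never computed. One Lipschitz inequality for the recurrent matrix yields all three parts of the guarantee, with the smaller tolerance $2\beta(\lambda_1-\lambda_n)$, which is optimal. The original bound on individual exponents is derived only for averages of single-step log singular values. A second short argument proves it for the Lyapunov exponents themselves, at every sequence length and with repeated eigenvalues allowed.

**Keywords:** State Space Models · Dynamical Systems · Lyapunov Exponents · Matrix Perturbation

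## 1 Introduction

The memory of a linear State Space Model (SSM) can be read from its recurrent eigenvalues. In a non-linear network, the corresponding decay rates are Lyapunov exponents, which generally depend on the input and are difficult to choose in advance. Stan and Rhodes [1] designed ADPTNet to remove this difficulty by conjugating a fixed diagonal matrix $\Lambda$ with a state-dependent rotation of step size $\beta$.

Their main theoretical result has three parts. It assumes eigenvalues $1>\lambda_1\ge\dots\ge\lambda_n>0$ and orthogonal key and value matrices.

(i) **Single steps** [1, Lemma 1]. The $i$-th singular value of every recurrent Jacobian is within $8\beta\lambda_1$ of $\lambda_i$.

(ii) **The whole spectrum** [1, Lemma 2]. If $8\beta\lambda_1<\lambda_n$, all Lyapunov exponents lie in $[\ln(\lambda_n-8\beta\lambda_1),\ \ln(\lambda_1+8\beta\lambda_1)]$.

(iii) **Individual exponents** [1, Lemma 3]. For a given $\Lambda$ and sufficiently small $\beta$, the numerically computed $i$-th exponent is, to first order, within $8\beta\lambda_1/\lambda_i$ of $\ln\lambda_i$.

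Most of the original proof is a calculation. It differentiates the Cayley map and its transpose, forms a third-order derivative tensor, and contracts the result into eight terms to be bounded.

**Contributions** This work replaces that calculation with a comparison of the recurrent matrix at two states.

1. Parts (i)–(iii) are proved with a tolerance at least four times smaller and without any first-order approximation (Section 4.2). The only external result used is Weyl's inequality.

2. The derivation of (iii) in [1] averages log singular values over single steps, which does not in general produce Lyapunov exponents. Section 4.3 proves (iii) for the true exponents as well.

3. The new tolerance is shown to be attained (Section 5.1). This answers the question in [1, Section 7] of whether the bounds can be tightened.

## 2 Background

### 2.1 Singular Values

Throughout, $\|\cdot\|$ denotes the Euclidean norm of a vector or the spectral norm of a matrix, and $\sigma_1\ge\dots\ge\sigma_n$ denote singular values. Weyl's inequality [2, Section 7.3] states that any two $n\times n$ matrices satisfy

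$$|\sigma_i(X)-\sigma_i(Y)|\le\|X-Y\|,\qquad i=1,\dots,n. \tag{1}$$

In particular, each $\sigma_i$ is continuous.

### 2.2 Lyapunov Exponents

Let $J_1,J_2,\dots$ be the Jacobians along a trajectory, and let $G_N=J_N\cdots J_1$. Define

$$\alpha_i(N)=\frac1N\ln\sigma_i(G_N),\qquad \tilde\alpha_i(N)=\frac1N\sum_{t=1}^N\ln\sigma_i(J_t).$$

The Lyapunov exponents are the limits of $\alpha_i(N)$ as $N\to\infty$. The bounds below hold for every $N$, so they also apply to upper and lower limits when there is no convergence.

The *step-wise exponents* $\tilde\alpha_i$ are the quantities bounded in the proof of [1, Lemma 3]. The two notions differ. If the Jacobians alternate between $\operatorname{diag}(a,b)$ and $\operatorname{diag}(b,a)$ with $a>b>0$, the step-wise exponents are $\ln a$ and $\ln b$, whereas both Lyapunov exponents equal $\frac12\ln(ab)$. The QR algorithm used in practice [3, 4] computes the Lyapunov exponents (Appendix A). Both notions are therefore treated here.

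## 3 Related Work

### 3.1 Perturbation of Lyapunov Exponents

The closest work is [1], which appears to contain the only earlier proof of (i)–(iii). Its outer plan is kept here: compare the Jacobian with the recurrent matrix, apply Weyl's inequality, then multiply or average over time.

More generally, the exponents of a constant linear system are known to be continuous under time-varying perturbations [5]. Quantitative estimates of exponents have been obtained from indefinite quadratic forms [6] and, for the largest exponent near diagonal matrices, from the Avalanche Principle [7]. None of these results is needed below.

### 3.2 Matrix Perturbation Techniques

The individual devices used in this work are classical, and each is proved where it appears. Lemma 1 uses the resolvent identity and a weak form of the Dunkl–Williams inequality [8]. It also subtracts a scalar before estimating a conjugation, as in Stampfli's work on commutators [9].

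Lemma 2 is the Bauer–Fike argument [10] applied to the cyclic form of a matrix product [11, 12], followed by the continuity argument from Gershgorin's theorem [2, Section 6.1]. Bauer–Fike theory for periodic eigenvalue problems has previously been developed by Chu and Pryde [13].

## 4 Methods

### 4.1 ADPTNet Recurrence Rule

Fix $\beta\ge0$, orthogonal matrices $K,V\in\mathbb R^{n\times n}$, and $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ with $\lambda_1\ge\dots\ge\lambda_n>0$. Write $\delta=\lambda_1-\lambda_n$ for the eigenvalue spread, and $a\wedge b=ab^\top-ba^\top$.

Any skew-symmetric matrix $S$ determines an orthogonal matrix $Q$, through the Cayley map, and a recurrent matrix $M$:

$$Q=\left(I-\tfrac\beta2S\right)^{-1}\left(I+\tfrac\beta2S\right),\qquad M=Q\Lambda Q^\top. \tag{2}$$

At a state $x\ne0$, ADPTNet obtains $M(x)$ by choosing

$$S=k\wedge v,\qquad k=\frac{Kx}{\|Kx\|},\qquad v=\frac{Vx}{\|Vx\|}.$$

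The recurrence is $x_{t+1}=f(x_t)+Bu_{t+1}$, where $f(x)=M(x)x$ and the inputs are arbitrary. The map $f$ is smooth away from the origin. Its Jacobian is denoted by $J(x)$, and $J_t=J(x_{t-1})$. Trajectories are taken to avoid the origin, where $k$ and $v$ are undefined.

### 4.2 Proof of the Guarantees

Two elementary inequalities are needed, the second for non-zero vectors:

$$\|a\wedge b\|\le\|a\|\|b\|,\qquad \left\|\frac a{\|a\|}-\frac b{\|b\|}\right\|\le\frac{\|a-b\|}{\sqrt{\|a\|\|b\|}}. \tag{3}$$

For the first, removing the component of $b$ along $a$ leaves $a\wedge b$ unchanged. When $a\perp b$, the matrix is $\|a\|\|b\|$ times a quarter-turn on their plane, and zero on its orthogonal complement. The second inequality, once squared, reduces to $2\|a\|\|b\|\le\|a\|^2+\|b\|^2$.

**Lemma 1.** *For every $x\ne0$,*

$$\|M(x)-\Lambda\|\le\beta\delta\qquad\text{and}\qquad\|J(x)-M(x)\|\le2\beta\delta.$$

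*Proof.* Take two skew-symmetric matrices $S$ and $S'$, with primes marking everything built from $S'$. The matrix $A=(I-\frac\beta2S)^{-1}$ has norm at most $1$, because $Sy\perp y$ for all $y$, and $Q=2A-I$. The centred matrix $D=\Lambda-\frac12(\lambda_1+\lambda_n)I$ has norm $\delta/2$. Since conjugation fixes multiples of $I$,

$$Q-Q'=\beta A(S-S')A',\qquad M-M'=(Q-Q')DQ^\top+Q'D(Q-Q')^\top.$$

Taking norms gives the central inequality

$$\|M-M'\|\le\beta\delta\,\|S-S'\|. \tag{4}$$

With $S=k\wedge v$ and $S'=0$, this proves the first claim.

For the second claim, let $S'$ come from another state $x'$. Then $S-S'=(k-k')\wedge v+k'\wedge(v-v')$. As $K$ and $V$ preserve norms, Eq. 3 gives $\|S-S'\|\le2\|x'-x\|/\sqrt{\|x\|\|x'\|}$. Hence, by Eq. 4,

$$\|f(x')-f(x)-M(x'-x)\|=\|(M'-M)x'\|\le2\beta\delta\sqrt{\frac{\|x'\|}{\|x\|}}\;\|x'-x\|,$$

where $M(x'-x)$ is the product of the matrix $M=M(x)$ with $x'-x$. Put $x'=x+sh$, divide by $s>0$ and let $s\to0$. The result is $\|(J-M)h\|\le2\beta\delta\|h\|$ for every $h$. ∎

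**Theorem 1.** *Let $\eta=2\beta\delta$. For every $i$ and every $x\ne0$,*

(i) $\;|\sigma_i(J(x))-\lambda_i|\le\eta$.

*If $\eta<\lambda_n$, then for every trajectory and every $N\ge1$,*

(ii) $\;\ln(\lambda_n-\eta)\le\alpha_i(N)\le\ln(\lambda_1+\eta)$,

(iii) $\;\ln(\lambda_i-\eta)\le\tilde\alpha_i(N)\le\ln(\lambda_i+\eta)$.

*Proof.* Since $\sigma_i(M)=\lambda_i$, part (i) follows from Lemma 1 and Eq. 1. Each $J_t$ therefore scales lengths by a factor between $\lambda_n-\eta$ and $\lambda_1+\eta$. Thus $G_N$ scales them by a factor between the $N$-th powers of these numbers, which is (ii). Taking logarithms in (i) and averaging gives (iii). ∎

As $\eta\le2\beta\lambda_1$, parts (i) and (ii) contain Lemmas 1 and 2 of [1]. For Lemma 3, use the standing assumption $8\beta\lambda_1<\lambda_n$ of that paper. The logarithm has slope at most $2/\lambda_i$ on $[\lambda_i/2,\infty)$, so

$$|r-\lambda_i|\le4\beta\lambda_1\quad\Longrightarrow\quad|\ln r-\ln\lambda_i|\le\frac{8\beta\lambda_1}{\lambda_i}. \tag{5}$$

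Taking $r=e^{\tilde\alpha_i(N)}$ gives the bound of [1, Lemma 3] as an exact inequality, with no assumption on eigenvalue gaps. This completes the proof of the three guarantees in the form derived in [1].

### 4.3 From Step-Wise to True Exponents

Lemma 1 also shows that every Jacobian lies within $3\beta\delta$ of the *same* matrix $\Lambda$. This is enough to locate each singular value of the long product. The idea is that a singular vector, sent forwards through the Jacobians and back through their transposes, traces a closed loop after rescaling.

**Lemma 2.** *Let $J_1,\dots,J_N$ be any real matrices with $\|J_t-\Lambda\|\le\varepsilon<\lambda_n$. Then $r=\sigma_i(G_N)^{1/N}$ lies in the same connected component as $\lambda_i$ of the set*

$$U=\bigcup_{j=1}^n[\lambda_j-\varepsilon,\lambda_j+\varepsilon].$$

*Proof.* Each $J_t$ is invertible, so $r>0$. Let $F_1,\dots,F_{2N}$ be the list $J_1,\dots,J_N,J_N^\top,\dots,J_1^\top$. Every $F_t$ is within $\varepsilon$ of $\Lambda$, and $F_{2N}\cdots F_1=G_N^\top G_N$ has an eigenvector $z_0$ with eigenvalue $r^{2N}$. Setting $z_t=r^{-1}F_tz_{t-1}$ therefore gives $z_{2N}=z_0$.

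The matrices $Z=(z_0,\dots,z_{2N-1})$ and $Z'=(z_1,\dots,z_{2N})$ have the same columns up to order, so their $j$-th rows have a common length $a_j$. Consider $rZ'-\Lambda Z$. Its $j$-th row has length at least $|r-\lambda_j|a_j$, and its $t$-th column is $(F_t-\Lambda)z_{t-1}$. Summing its squared entries first by rows and then by columns gives

$$\sum_j(r-\lambda_j)^2a_j^2\ \le\ \varepsilon^2\sum_{t=1}^{2N}\|z_{t-1}\|^2\ =\ \varepsilon^2\sum_ja_j^2.$$

Since $Z\ne0$, some $j$ has $|r-\lambda_j|\le\varepsilon$. That is, $r\in U$.

The same conclusion applies to the matrices $\Lambda+s(J_t-\Lambda)$ for every $s\in[0,1]$. As $s$ increases, the corresponding value moves continuously within $U$ from $\lambda_i$ to $r$. ∎

**Theorem 2.** *Suppose that $3\beta\delta<\lambda_n$ and that any two unequal eigenvalues differ by more than $6\beta\delta$. Then, for every trajectory, every $i$ and every $N\ge1$,*

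$$\ln(\lambda_i-3\beta\delta)\le\alpha_i(N)\le\ln(\lambda_i+3\beta\delta).$$

*Proof.* By Lemma 1, Lemma 2 applies with $\varepsilon=3\beta\delta$. Any two of the intervals forming $U$ are equal or disjoint, so the component of $\lambda_i$ is its own interval. ∎

For any given $\Lambda$, the hypotheses hold once $\beta$ is small enough. They also follow from the explicit assumptions in [1], namely $8\beta\lambda_1<\lambda_n$ and gaps larger than $8\beta\lambda_1$. By Eq. 5, the bound $8\beta\lambda_1/\lambda_i$ in guarantee (iii) thus holds for the true exponents. By Appendix A, it also holds in the limit for the QR algorithm, from almost every starting frame.

## 5 Results

### 5.1 Optimality of the Tolerance

**Lemma 3.** *For any $n\ge2$, $\Lambda$ and $\beta$ with $2\beta\delta<\lambda_n$, each endpoint in Theorem 1(ii) is a Lyapunov exponent for some orthogonal $K,V$ and some trajectory.*

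*Proof.* Fix $i\ne j$, and take $K=I$ and $V=2e_ie_i^\top-I$, so that $S=2k_i\,(k\wedge e_i)$. At $x=e_j+h$, up to errors of order $\|h\|^2$, one has $S=2h_i\,(e_j\wedge e_i)$ and $M=\Lambda+\beta(S\Lambda-\Lambda S)$. Consequently,

$$J(e_j)=\Lambda+2\beta(\lambda_i-\lambda_j)\,e_ie_i^\top.$$

The constant input $Bu_t=(1-\lambda_j)e_j$ holds the state at $e_j$, so every $J_t$ equals this diagonal matrix. Its $i$-th entry is $\lambda_1+2\beta\delta$ when $(i,j)=(1,n)$, and $\lambda_n-2\beta\delta$ when $(i,j)=(n,1)$. ∎

The same examples give equality in parts (i) and (iii) of Theorem 1 for $i=1$ and $i=n$.

### 5.2 Other Parametrisations

**Matrix Exponential** The default implementation in [1] uses $Q=e^{\beta S}$, for which the guarantees were checked only empirically. Lemma 1 uses the Cayley map only through orthogonality and the bound $\|Q-Q'\|\le\beta\|S-S'\|$. The exponential has both properties, since

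$$e^{\beta S}-e^{\beta S'}=\beta\int_0^1e^{s\beta S}(S-S')\,e^{(1-s)\beta S'}\,ds$$

and the outer factors in the integrand are orthogonal. Theorems 1 and 2 therefore hold unchanged.

**Unconstrained Keys and Values** Suppose $K$ and $V$ are merely invertible, with condition numbers $\kappa(K)$ and $\kappa(V)$. Eq. 3 gives $\|k-k'\|\le\kappa(K)\|x-x'\|/\sqrt{\|x\|\|x'\|}$, and similarly for $v$. Theorem 1 then holds with $\eta=\beta\delta(\kappa(K)+\kappa(V))$. The corresponding tolerance in [1] is $4\beta\lambda_1(\kappa(K)+\kappa(V))$.

## 6 Discussion

**Motivation Revisited** ADPTNet keeps its timescales because the state affects the recurrent matrix only through its direction. The matrix changes at a rate of at most $2\beta\delta/\|x\|$ and then acts on a vector of length $\|x\|$, so the size of the state cancels.

**Comparison with the Original Proof** The proof of [1, Lemma 1] takes eighteen displayed formulae. Here, Eq. 4 removes the derivative formulae, the tensor and the eight-term expansion. It also avoids the step in [1] that assigns norm $\lambda_1$ to $A\Lambda A^{-1}$. That step does not hold in general, because $A$ is not orthogonal. Theorem 1 confirms that the stated bound is nevertheless correct.

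**Significance** The tolerance is governed by the spread of the eigenvalues, and it vanishes when they coincide. For long-memory initialisations, where all eigenvalues are close to $1$, it is far smaller than $8\beta\lambda_1$. In particular, $\lambda_1+2\beta\delta<1$ guarantees negative exponents for all inputs.

## 7 Future Work

**Limitations** Like the three lemmas of [1], this work treats positive real eigenvalues and linear key and value projections. The variant with a ReLU before the projections is not covered, because normalisation then divides by $\|\mathrm{ReLU}(x)\|$, which can be much smaller than $\|x\|$.

**Closely Spaced Eigenvalues** The constant $3$ in Theorem 2 is not claimed to be optimal. When $\beta$ is large enough for neighbouring intervals to overlap, Lemma 2 locates each true exponent only within its cluster. Kahan [14] showed that a non-Hermitian perturbation can move the eigenvalues of a Hermitian matrix by order $\log n$ times its norm. Whether a similar loss occurs for ADPTNet is left open.

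## Appendix A: The QR Algorithm

The numerically stable algorithm starts from an orthogonal frame $W_0$ and factorises $J_tW_{t-1}=W_tR_t$ at each step. Here $W_t$ is orthogonal and $R_t$ is upper triangular with positive diagonal. The output is $q_i(N)=\frac1N\sum_{t=1}^N\ln(R_t)_{ii}$.

Its agreement with the Lyapunov exponents for a generic frame is classical [3] and is not used in Theorems 1 and 2. A proof is included for completeness, in a form that does not assume the limits exist.

**Lemma 4.** *Fix invertible matrices $J_1,J_2,\dots$, and let $W_0$ be a uniformly random orthogonal matrix. Almost surely, $q_i(N)-\alpha_i(N)\to0$ for every $i$.*

*Proof.* Since $G_NW_0=W_NR_N\cdots R_1$, the first $i$ columns of $G_NW_0$ span the volume $\exp\big(N\sum_{j\le i}q_j(N)\big)$. Take a singular value decomposition $G_N=X\Sigma Y^\top$.

By the Cauchy–Binet formula, the squared volume is a weighted average of the products of $i$ squared singular values with distinct indices. The weights are the squared $i\times i$ minors of the first $i$ columns of $Y^\top W_0$, and they sum to $1$. Writing $d_N$ for the leading minor gives

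$$\frac1N\ln|d_N|\ \le\ \sum_{j\le i}\big(q_j(N)-\alpha_j(N)\big)\ \le\ 0.$$

The matrix $Y^\top W_0$ is uniformly distributed, so the law of $d_N$ does not depend on $N$. Generating this matrix by Gram–Schmidt from a Gaussian one expresses $|d_N|$ as a ratio of two Gaussian volumes. Each volume is a product of $\chi$-distributed variables, so $\ln|d_N|$ is integrable.

It follows that $\sum_N\Pr(\ln|d_N|<-cN)<\infty$ for every $c>0$. By the Borel–Cantelli lemma, $\frac1N\ln|d_N|\to0$ almost surely. Subtracting the sums for $i$ and $i-1$ completes the proof. ∎
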